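\documentclass[pra,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\ket}[1]{|{#1}\rangle}
\newcommand{\bra}[1]{\langle{#1}|}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}_2}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\DF}{d_\mathrm{F}}
\newcommand{\UU}{\mathcal{U}}

\begin{document}

\title{Exponential data encoding with optimal gate and qubit counts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A quantum learning model that controls $K$ Fourier coefficients with one encoding block needs at least $\log_3K$ Pauli encoding gates and about $\log_4K$ qubits. The exponential encoding of Shin, Teo and Jeong meets the first bound, but occupies $\log_3K$ qubits. Known entangling encodings meet the second bound with more gates. We prove that one encoding meets both. For $K=3^G$, the same $G$ ternary weights, placed on suitable noncommuting Pauli strings, give control of all $K$ coefficients on $\lceil\log_4K\rceil+4$ qubits. No encoding can save more than five further qubits. Constant-depth nearest-neighbor circuits come arbitrarily close to this rate, and a constant number of extra qubits keeps the Hilbert--Schmidt norm of the required observable within a constant factor of its original value. Finally, we determine the gate--qubit trade-off of all commuting Pauli encodings up to a polynomial factor. It shows that no commuting encoding meets both bounds.
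\end{abstract}

\maketitle

\section{Introduction}

Qubits and gates are both scarce on near-term quantum devices, and a variational learning model spends some of each on loading its input. When the data enter as rotation angles, the model output is a finite Fourier series. The encoding gates fix its frequencies, and the trainable part of the circuit selects its coefficients~\cite{Schuld}. How few encoding gates and qubits can give a model control of all Fourier coefficients up to a prescribed degree?

Shin, Teo and Jeong~\cite{Shin} answered this question for non-entangling Pauli encodings. With weights $1,3,9,\ldots$ on $N$ parallel $Z$ rotations, their \emph{exponential encoding} realizes Fourier series of degree $\DF=(3^N-1)/2$, up to a rescaling of the amplitude. It thus needs $N=\log_3K$ gates and as many qubits per variable, where $K=2\DF+1$. Closely related schemes appear in Refs.~\cite{Peters,Kordzanganeh}. Reference~\cite{Shin} also noted that nonlocal generators could raise the number of frequencies to order $4^N$, and left their feasibility on hardware in doubt.

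Later work produced such generators. Eigenvalues that form a Golomb ruler maximize the number of frequencies~\cite{Peters,Kordzanganeh}. Holzer and Turkalj~\cite{Holzer} obtained gap-free spectra from a relaxed turnpike problem, also for generators built from blocks of qubits; see Ref.~\cite{Czuba} for a recent comparison. Together with classical difference bases~\cite{Leech}, this gives $K=\Theta(4^n)$ on $n$ qubits. The price is paid in gates, since a general diagonal generator has $2^n-1$ Pauli terms. One may instead place the ternary gates in series on a single qubit. This retains the frequencies but constrains their coefficients~\cite{Kordzanganeh}, as a count of degrees of freedom demands~\cite{Casas,Xiong}.

In this article, we show that the saving in qubits requires no additional encoding gate. We keep the ternary weights and the single encoding block of Ref.~\cite{Shin}, and change the Pauli generators and the input state. For $M$ variables, the resulting \emph{compressed exponential encoding} controls all $K^M$ coefficients with $\log_3K^M$ encoding gates on $\lceil\log_4K^M\rceil+4$ qubits. The gate count is optimal among all Pauli encodings. The qubit count is optimal, up to an additive constant, among all encodings. We then bound the observables that the compressed model needs, and solve the corresponding problem for commuting generators.

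\section{Optimal Pauli-data-encoded model with compressed exponential encoding}

A \emph{Pauli encoding} with $G$ gates on $n$ qubits, and the model that it defines, are
\begin{equation}
V(\theta)=e^{-\I\theta_1P_1/2}\cdots e^{-\I\theta_GP_G/2},\qquad
f=\bra{\psi}V^\dag O\,V\ket{\psi}.
\label{eq:model}
\end{equation}
Each $P_j$ is a Pauli string, and each angle $\theta_j$ is a fixed real weight times one of the variables $x_1,\ldots,x_M$. The state $\ket\psi$ and the Hermitian operator $O$ are trainable. The count $n$ includes every qubit on which they act.

We call an encoding \emph{$K$-complete} if every real trigonometric polynomial of degree at most $\DF=(K-1)/2$ in each variable equals $f$ for some $\ket\psi$ and $O$. The norm of $O$ accounts for the amplitude rescaling allowed in Ref.~\cite{Shin}. Counting frequencies and parameters shows that $K$-completeness requires (Appendix~\ref{app:count})
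\begin{equation}
K^M\le3^G,\qquad K^M<(2^n+1)^2.
\label{eq:bounds}
\end{equation}
The second inequality holds for every fixed data-dependent unitary $V$, however it is built.

The function $f$ is a real combination of the $3^G$ \emph{monomials} $\phi_\mu(\theta)$, which are the products of one factor from $\{1,\cos\theta_j,\sin\theta_j\}$ for each $j$. The parallel encoding $P_j=Z_j$ with $\ket\psi=\ket+^{\otimes G}$ reaches every such combination on $G$ qubits. Our main result reaches them on about $0.792\,G$ qubits.

\begin{theorem}
\label{thm:main}
Let $1\le k\le G$ be integers and $n=\lceil G\log_43\rceil+4\lceil G/k\rceil$. There are Pauli strings $P_1,\ldots,P_G$ on $n$ qubits with the following property. For almost every $\ket\psi$ and every real vector $c$, some Hermitian $O$ satisfies
\begin{equation}
\bra{\psi}V(\theta)^\dag O\,V(\theta)\ket{\psi}=\sum_\mu c_\mu\phi_\mu(\theta)\qquad\text{for all }\theta\in\mathbb R^G.
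\label{eq:all}
\end{equation}
On a line of qubits, $V$ has a circuit of depth $O(k^2)$, made of $G$ single-qubit encoding rotations and $O(Gk)$ fixed nearest-neighbor Clifford gates.
\end{theorem}

Now put $G=MN$ and take the angles to be $3^{l-1}x_m$ with $1\le l\le N$ and $1\le m\le M$. Balanced ternary expansions are unique, so the monomials span all real trigonometric polynomials of degree at most $(3^N-1)/2$ in each variable. With $K=3^N$ and $k=G$, we obtain the $K$-complete
\begin{equation}
\text{\bf compressed exponential encoding}:\qquad G=\log_3K^M,\qquad n=\lceil\log_4K^M\rceil+4.
\label{eq:main}
\end{equation}
By \eqref{eq:bounds}, $G$ is minimal and $n$ exceeds the minimum by at most five, whatever $M$ and $N$ are. For $M=1$ and arbitrary budgets $G$ and $n$, it follows that the largest attainable $K$ is $\Theta(\min\{3^G,4^n\})$. A fixed $k$ gives constant depth and $n\le(\log_43+4/k)\,G+5$.

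The proof, in Appendix~\ref{app:main}, splits the qubits into two registers. The $G$ generators are independent Pauli strings on about $G/2$ qubits. Conjugating a Pauli observable by $V$ produces a set of monomials, one for each \emph{Pauli path}~\cite{Nemkov}, and these sets partition the $3^G$ monomials into $2^G$ classes. The first register selects a class. We show that an idle second register, entangled with the first, separates the $t$ monomials of a class using only $\log_4t$ qubits. The task is then to keep \emph{every} class within a constant factor of the mean size $(3/2)^G$. The two registers together hold $G/2+\log_4(3/2)^G+O(1)=\log_43^G+O(1)$ qubits.

The generators in Theorem~\ref{thm:main} come from a probabilistic argument. An explicit choice already gives most of the saving. For $G\ge2$, the nearest-neighbor chain
\begin{equation}
(P_1,P_2,P_3,P_4,\ldots)=(Z_1,\;X_1X_2,\;Z_2,\;X_2X_3,\;\ldots),
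\label{eq:chain}
\end{equation}
with the last generator shortened to $X_{G/2}$ when $G$ is even, achieves \eqref{eq:all} on $\lceil G\log_4(1+\sqrt5)\rceil+2\approx0.847\,G$ qubits.

One more qubit brings the model into the form $W_2VW_1$ of Ref.~\cite{Shin}, with a single-qubit $Z$ measurement. If $\|O\|\le1$, the operator $Z\otimes O+X\otimes\sqrt{1-O^2}$ is traceless and squares to the identity. It therefore equals $W_2^\dag Z_1W_2$ for a unitary $W_2$, and it has the same expectation as $O$ when the new qubit is in $\ket0$.

\section{Observable norms under compression}

Completeness would be of little use if the compressed features were almost linearly dependent. The next result excludes this. We write $\|\cdot\|_2$ for the Hilbert--Schmidt norm of a matrix and for the Euclidean norm of a vector. In the parallel encoding with input $\ket+^{\otimes G}$, the monomials are the expectations of the strings in $\{1,X,Y\}^{\otimes G}$. The smallest observable that satisfies \eqref{eq:all} there has $\|O\|_2=2^{G/2}\|c\|_2$.

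\begin{theorem}
\label{thm:stable}
There is an absolute constant $C$ with the following property. Add five idle qubits to the encoding constructed for Theorem~\ref{thm:main} with $k=G$, and let $\ket\psi$ be Haar random. With probability tending to one as $G\to\infty$, every real $c$ has a Hermitian solution $O$ of \eqref{eq:all} with
\begin{equation}
\|O\|_2\le C\,2^{G/2}\|c\|_2.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:stable}. The least value of $\|O\|_2$ is the norm of the target in the reproducing-kernel Hilbert space of the encoding. Compression therefore increases this norm by at most a constant factor, for all targets at once. Since $\|O\|\le\|O\|_2$, every target with $\|c\|_2\le2^{-G/2}/C$ is produced exactly by the single-qubit readout above.

\section{Gate--qubit trade-off for commuting encodings}

If the generators commute and $M=1$, then $V=e^{-\I xH}$ for a single Hamiltonian $H$. Up to a change of basis, this class contains all Ising encodings and all single-layer Golomb and turnpike encodings. Let $K_\mathrm{c}(n,G)$ be the largest $K$ for which $G$ commuting Pauli gates on $n$ qubits can be $K$-complete. For $G\ge n$, define
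\begin{equation}
\Phi(n,G)=\min_{1\le z\le2}\left(\frac4z\right)^{\!n}\left(\frac{1+z}2\right)^{\!G}
=\begin{cases}
2^n(3/2)^G,& n\le G\le 3n/2,\\
4^n\,2^{-G[1-h(n/G)]},& 3n/2\le G\le2n,\\
4^n,& G\ge2n,
\end{cases}
\end{equation}
where $h$ is the binary entropy. In the middle range, the minimum is at $z=n/(G-n)$.

\begin{theorem}
\label{thm:comm}
There is an absolute constant $C$ such that, for $2\le n\le G$,
\begin{equation}
n^{-C}\,\Phi(n,G)\le K_\mathrm{c}(n,G)\le\Phi(n,G).
\end{equation}
The upper bound holds for the total number of distinct frequencies.
\end{theorem}

Appendix~\ref{app:comm} gives the proof. At $G=n$ the upper bound is the value $3^n$ of Ref.~\cite{Shin}. When $n<G$, we have $\Phi\le2^n(3/2)^G<3^G$. A commuting encoding with $K=3^G$ therefore cannot save even one qubit, whether or not it entangles. At the other end, $K=\Omega(4^n)$ forces $G\ge2n-O(\sqrt n)$, which is about $58\%$ more gates than in \eqref{eq:main}. Noncommuting generators are thus necessary for Theorem~\ref{thm:main}. Table~\ref{tab} compares the schemes.

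\begin{table}[t]
\caption{\label{tab}Leading-order cost of $K$-complete univariate encodings, with $\lambda=\log_2K$.}
\begin{ruledtabular}
\begin{tabular}{lcc}
Encoding & Encoding gates & Qubits\\\hline
Parallel ternary~\cite{Shin} & $0.631\lambda$ & $0.631\lambda$\\
Two-qubit turnpike blocks~\cite{Holzer} & $0.811\lambda$ & $0.540\lambda$\\
General turnpike generator~\cite{Holzer,Leech} & $O(\sqrt K)$ & $0.5\lambda$\\
Best commuting, with fewest qubits (Theorem~\ref{thm:comm}) & $\lambda$ & $0.5\lambda$\\
Explicit chain \eqref{eq:chain} & $0.631\lambda$ & $0.534\lambda$\\
Compressed exponential \eqref{eq:main} & $0.631\lambda$ & $0.5\lambda$\\\hline
Lower bounds \eqref{eq:bounds} & $0.631\lambda$ & $0.5\lambda$
\end{tabular}
\end{ruledtabular}
\end{table}

\section{Training resources with compressed encoding}

A universal $n$-qubit module needs $O(4^n)$ elementary gates~\cite{Mottonen}. With \eqref{eq:main}, this is $O(K^M)$, which is the order of the number of coefficients to be set. The universal model then has the optimal order of trainable parameters as well. On the $MN$ qubits of the parallel encoding, a universal module has $4^{MN}\approx K^{1.26M}$ parameters.

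For shallower modules with $N_\mathrm{gt}$ gates, Ref.~\cite{Shin} compares the cost $O(N_\mathrm{gt}^2/\epsilon^2)$ of sampling a gradient with the cost $\Omega(K^M)$ of a dense classical Fourier model. When the modules form two-designs, its analysis sets the precision to $\epsilon=\Theta(2^{-n/2})$, independently of the encoding. Inserting \eqref{eq:main} widens its criterion $N_\mathrm{gt}<O(\epsilon K^{M/2})$ from
\begin{equation}
N_\mathrm{gt}<O\big((3/2)^{MN/2}\big)\approx O\big(K^{0.185M}\big)\qquad\text{to}\qquad N_\mathrm{gt}<O\big(K^{M/4}\big).
\end{equation}
For polynomial-size modules, the sampling cost drops from about $K^{0.631M}$ to $K^{M/2}$, up to polynomial factors in $MN$. Such modules explore only part of the coefficient space. The comparison is also specific to dense Fourier models: state-vector simulation has a cost proportional to $2^n$, so we claim no advantage over all classical methods.

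\section{Discussions}

We have shown that ternary data encoding can be carried out on essentially the smallest register that can hold its coefficients. The gate bound and the dimension bound in \eqref{eq:bounds} are met together, and Theorem~\ref{thm:comm} quantifies how far commuting generators fall short. Trainable unitaries between the encoding gates cannot change the leading order, because they only relax the dimension bound to $K^M\le(G+1)4^n$ (Appendix~\ref{app:count}).

Nemkov, Kiktenko and Fedorov~\cite{Nemkov} developed the Pauli-path expansion that we use, and found that a random Pauli observable has $(3/2)^G$ paths on average. Our proof needs this order for the worst observable, together with linear independence of the corresponding features. The dimension count behind the latter follows the pattern of injectivity proofs in phase retrieval~\cite{Conca}. Theorem~\ref{thm:stable} rests on a matrix concentration theorem of Bandeira, Boedihardjo and van Handel~\cite{BBvH}.

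As in Ref.~\cite{Shin}, a bounded readout realizes general targets only after rescaling. Constraints on the size of Fourier coefficients are studied in Refs.~\cite{Mhiri,Sulimov}. Theorem~\ref{thm:stable} compares Hilbert--Schmidt norms. The operator norm needed for a given target, and hence the number of shots, may be larger after compression. It remains open to find explicit generators with the rate $\log_43$, and to determine the best additive constant in \eqref{eq:main}.

\appendix

\section{Compressed exponential encoding schemes}
\label{app:main}

\subsection{Derivation of Eq.~\eqref{eq:bounds}}
\label{app:count}

Each gate contributes one of three frequencies, so $f$ has at most $3^G$ frequency vectors. A target whose $K^M$ Fourier coefficients are all nonzero forces $K^M\le3^G$.

For the second bound, evaluate $f$ on the equispaced grid of $K^M$ points. By trigonometric interpolation, completeness makes the smooth map from $(\psi,O)$ to these values surjective onto $\mathbb R^{K^M}$. Its domain has real dimension $2^{n+1}-2+4^n<(2^n+1)^2$, and Sard's theorem gives the claim. Inserting $G-1$ trainable unitaries raises the dimension to at most $(G+1)4^n$.

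\subsection{Pauli paths}

Let $P_1,\ldots,P_G$ act on $s$ qubits and be \emph{independent}, meaning that their binary symplectic vectors are linearly independent. In particular, $s\ge G/2$. Define a strictly lower triangular matrix $A$ over $\FF$ by setting $A_{ji}=1$ exactly when $i<j$ and $P_i$ anticommutes with $P_j$. By independence, for each \emph{syndrome} $\sigma\in\FF^G$ we can fix a string $Q_\sigma$ that anticommutes with $P_j$ exactly when $\sigma_j=1$.

Conjugation by the $j$th gate fixes a string $Q$ that commutes with $P_j$. Otherwise it maps $Q$ to $\cos\theta_j\,Q+\sin\theta_j\,\I P_jQ$. Apply this rule to $Q_\sigma$ for $j=1,\ldots,G$, and put $u_j=1$ when the sine term is chosen and $u_j=0$ otherwise. The string present before step $j$ anticommutes with $P_j$ exactly when $(\sigma+Au)_j=1$. The possible paths therefore form the set
\begin{equation}
\UU_\sigma(A)=\{u\in\FF^G:\ u_j=1\text{ implies }(\sigma+Au)_j=1\},
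\end{equation}
and
\begin{equation}
V^\dag Q_\sigma V=\sum_{u\in\UU_\sigma}\phi_{\sigma,u}(\theta)\,Q_{\sigma,u}.
\label{eq:paths}
\end{equation}
Here $Q_{\sigma,u}$ is a signed Pauli string proportional to $P_1^{u_1}\cdots P_G^{u_G}Q_\sigma$. For fixed $\sigma$, these strings are distinct even up to sign, by independence. With $y=\sigma+Au$, the $j$th factor of $\phi_{\sigma,u}$ is $1$, $\cos\theta_j$ or $\sin\theta_j$ according as $(y_j,u_j)$ is $(0,0)$, $(1,0)$ or $(1,1)$.

A monomial determines $(y,u)$, and hence $\sigma=y+Au$. Every monomial thus occurs for exactly one pair $(\sigma,u)$. Consequently
\begin{equation}
\sum_\sigma|\UU_\sigma(A)|=3^G,\qquad t:=\max_\sigma|\UU_\sigma(A)|\ge(3/2)^G.
\label{eq:total}
\end{equation}

\subsection{Separating paths with an idle register}

\begin{lemma}
\label{lem:compress}
Let $Q_1,\ldots,Q_t$ be distinct Pauli strings on $\CC^a$, and suppose that $t\le b^2$ and $4t\le ab$. For almost every $\Psi\in\CC^{a\times b}$, the matrices $\Psi^\dag Q_i\Psi$ are linearly independent.
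\end{lemma}

\begin{proof}
All dimensions in this proof are complex. Let $\mathcal S$ be the span of the $Q_i$, and let $\mathcal S_r$ be its subset of matrices of rank exactly $r\ge1$. We first show that
\begin{equation}
\dim\mathcal S_r\le\min\{t,\;2rt/a\}.
\label{eq:lowrank}
\end{equation}
Take a smooth point $S$ on a component of $\mathcal S_r$. Let $\Pi_1$ and $\Pi_2$ be the orthogonal projectors onto the ranges of $S$ and $S^\dag$. The tangent space of the component lies in $\mathcal S\cap T$, where $T=\{Y:(1-\Pi_1)Y(1-\Pi_2)=0\}$ is the tangent space of all rank-$r$ matrices. The orthogonal projection onto $T$ is $\mathsf P_T(Y)=\Pi_1Y+(1-\Pi_1)Y\Pi_2$, so $\|\mathsf P_T(Y)\|_2^2\le2r$ for unitary $Y$. The matrices $Q_i/\sqrt a$ are an orthonormal basis of $\mathcal S$. Hence
\[
\dim(\mathcal S\cap T)\le\frac1a\sum_i\|\mathsf P_T(Q_i)\|_2^2\le\frac{2rt}a,
\]
which proves \eqref{eq:lowrank}.

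Next fix $S\in\mathcal S_r$, and consider the pairs $L,R\in\CC^{a\times b}$ with $L^\top SR=0$. The condition $\operatorname{rank}(SR)=q$ has codimension $(r-q)(b-q)$ in $R$. It leaves $qb$ independent linear conditions on $L$. The total codimension is
\[
(r-q)(b-q)+qb=rb-q(r-q),\qquad 0\le q\le\min\{r,b\}.
\]
If $r\le2b$, this is at least $rb-r^2/4\ge rb/2\ge2rt/a$. If $r>2b$, then $r-q\ge b$, and it is at least $b^2\ge t$. In both cases the codimension is at least $\dim\mathcal S_r$.

The equation $L^\top SR=0$ is unchanged by rescaling $S$. The triples $([S],L,R)$ that satisfy it, with $[S]$ in the projective space of $\mathcal S$, therefore form a set of dimension at most $2ab-1$. So some pair $(L,R)$ annihilates no nonzero $S\in\mathcal S$. A $t\times t$ minor of the linear map $S\mapsto L^\top SR$ is then a nonzero polynomial $p(L,R)$. The entries of $(\overline\Psi,\Psi)$ are an invertible linear transform of the real and imaginary parts of $\Psi$. Thus $p(\overline\Psi,\Psi)$ is a nonzero polynomial in those real variables, and it vanishes only on a null set.
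\end{proof}

\begin{lemma}
\label{lem:criterion}
Suppose that independent generators act on $s$ of the $n$ qubits, and that $t$ in \eqref{eq:total} satisfies $4^st\le4^n$ and $4t\le2^n$. Then, for almost every $\ket\psi$, Eq.~\eqref{eq:all} has a Hermitian solution $O$ for every real $c$.
\end{lemma}

\begin{proof}
Put $a=2^s$ and $b=2^{n-s}$, and regard the amplitudes of $\ket\psi$ as a matrix $\Psi\in\CC^{a\times b}$. Take $O=\sum_\sigma Q_\sigma\otimes B_\sigma$ with Hermitian $B_\sigma$. By \eqref{eq:paths}, the coefficient of $\phi_{\sigma,u}$ in the output is
\begin{equation}
c_{\sigma,u}=\tr\big(\Psi^\dag Q_{\sigma,u}\Psi\,B_\sigma^\top\big).
\label{eq:coef}
\end{equation}
Apply Lemma~\ref{lem:compress} to each of the finitely many $\sigma$. For almost every $\Psi$, the Hermitian matrices $\Psi^\dag Q_{\sigma,u}\Psi$, $u\in\UU_\sigma$, are linearly independent. We can then solve \eqref{eq:coef} for $B_\sigma$, separately for each $\sigma$.
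\end{proof}

\subsection{Generators with uniformly few paths}

For the chain \eqref{eq:chain}, the generators are independent and only consecutive ones anticommute. Let $t_m$ be the value of $t$ for the first $m$ generators, so that $t_0=1$ and $t_1=2$. At most $t_{m-1}$ paths have $u_m=0$. A path with $u_m=1$ has a prescribed value of $u_{m-1}$, so there are at most $t_{m-2}$ of those. With $\gamma=(1+\sqrt5)/2$, induction gives
\begin{equation}
s=\lceil G/2\rceil,\qquad t\le2\gamma^{G-1},\qquad 4^st\le(4/\gamma)(2\gamma)^G.
\label{eq:fib}
\end{equation}
For $G\ge2$, both conditions of Lemma~\ref{lem:criterion} hold when $4^n\ge16(2\gamma)^G$. This proves the claim following \eqref{eq:chain}. The next lemma lowers the growth rate of $t$ from $\gamma$ to $3/2$.

\begin{lemma}
\label{lem:few}
For every $G\ge1$, there are $G$ independent Pauli strings on $s\le G$ qubits with
\begin{equation}
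4^st\le256\cdot3^G,\qquad t\le4\cdot3^{G/2}.
\end{equation}
\end{lemma}

\begin{proof}
For $G<30$, use the chain. Indeed $(4/\gamma)(2\gamma/3)^G<23$ in this range, and $\gamma<\sqrt3$.

For $G\ge30$, choose the entries of $A$ below the diagonal independently and uniformly. Let $t_m$ be the maximal path count for the leading $m\times m$ block $A_m$, with $t_0=1$. Put $\alpha_m=(2/3)^m\,\EE t_m$. We will show that $\alpha_G<84$.

Let $\ell\in\FF^m$ consist of the first $m$ entries of row $m+1$ of $A$. Every path $u\in\UU_\sigma(A_m)$ extends by a $0$. It also extends by a $1$ if $\ell\cdot u\ne\sigma_{m+1}$. The number of extensions is
\[
\tfrac32|\UU_\sigma(A_m)|-\tfrac12(-1)^{\sigma_{m+1}}\chi_\sigma,\qquad
\chi_\sigma=\sum_{u\in\UU_\sigma(A_m)}(-1)^{\ell\cdot u}.
\]
Both values of $\sigma_{m+1}$ are allowed, so
\begin{equation}
\tfrac32t_m\le t_{m+1}\le\tfrac32t_m+\tfrac12\max_\sigma|\chi_\sigma|.
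\label{eq:rec}
\end{equation}
In particular, $\alpha_m$ is nondecreasing.

To bound all $\chi_\sigma$ at once, split the coordinates into the first $j=\lfloor m/2\rfloor$ and the last $i=m-j$. Write
\[
A_m=\begin{pmatrix}A_j&0\\E&A''\end{pmatrix},\quad u=(u',u''),\quad\sigma=(\sigma',\sigma''),\quad\ell=(\ell',\ell'').
\]
Then $u\in\UU_\sigma(A_m)$ if and only if $u'\in\UU_{\sigma'}(A_j)$ and $u''\in\UU_{\sigma''+Eu'}(A'')$. Therefore
\[
\chi_\sigma=\sum_{u'\in\UU_{\sigma'}(A_j)}(-1)^{\ell'\cdot u'}g(\sigma''+Eu'),\qquad
g(\tau)=\sum_{u''\in\UU_\tau(A'')}(-1)^{\ell''\cdot u''}.
\]
Apply the Cauchy--Schwarz inequality, and then extend the sum of squares to all $u'\in\FF^j$. This gives a bound that does not depend on $\sigma$:
\begin{equation}
\chi_\sigma^2\le t_j\cdot|\ker E|\cdot\sum_{\tau\in\FF^i}g(\tau)^2.
\label{eq:key}
\end{equation}
The three factors depend on $A_j$, on $E$ and on $(A'',\ell'')$, respectively, and so are independent. We have $\EE|\ker E|\le1+2^{j-i}$. Averaging over $\ell''$ gives $\EE_{\ell''}\,g(\tau)^2=|\UU_\tau(A'')|$, so the last factor has mean $3^i$ by \eqref{eq:total}. Hence
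\[
\EE\max_\sigma\chi_\sigma^2\le(3/2)^m(2^i+2^j)\,\alpha_j.
\]
For both parities of $m$, one has $(2/3)^m(2^i+2^j)=2(8/9)^j$. Equation~\eqref{eq:rec} and $\alpha_j\le\alpha_m$ now yield
\[
\alpha_{m+1}\le\alpha_m+\tfrac13\sqrt{2\alpha_m}\,(8/9)^{j/2},
\qquad\text{and so}\qquad
\sqrt{\alpha_{m+1}}\le\sqrt{\alpha_m}+\tfrac{\sqrt2}6(8/9)^{\lfloor m/2\rfloor/2}.
\]
We sum over $m\ge1$, starting from $\alpha_1=4/3$, and obtain
\[
\sqrt{\alpha_G}\le\tfrac2{\sqrt3}+4+3\sqrt2-\tfrac{\sqrt2}6<\sqrt{84}.
\]

It remains to realize $A$ on few qubits. Let $\kappa$ be the nullity of the alternating matrix $A+A^\top$. The form that it defines has a basis of $(G-\kappa)/2$ symplectic pairs and $\kappa$ null vectors. Send each pair to $X$ and $Z$ on its own qubit, and each null vector to $Z$ on a further qubit. Extending linearly gives $G$ independent strings with matrix $A$ on $s=(G+\kappa)/2$ qubits.

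For $v\ne0$, the vector $(A+A^\top)v$ is uniform on $v^\perp$. Thus $\EE2^\kappa=1+(2^G-1)2^{1-G}<3$. By the Cauchy--Schwarz inequality, $\EE\sqrt{2^\kappa t}\le\sqrt{252\,(3/2)^G}$. Some $A$ therefore has $2^\kappa t\le252\,(3/2)^G$, which means $4^st\le252\cdot3^G$. Finally, $t\le252\,(3/2)^G\le4\cdot3^{G/2}$, since $(4/3)^{G/2}>63$ for $G\ge30$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Divide the gates into $J=\lceil G/k\rceil$ blocks of at most $k$ gates. Realize each block by Lemma~\ref{lem:few} on its own interval of qubits. The matrix $A$ is block diagonal, so the values of $t$ multiply and those of $s$ add. Therefore
\[
4^st\le256^J\,3^G\le4^n,\qquad 4t\le16^J\,3^{G/2}\le2^n,
\]
and Lemma~\ref{lem:criterion} applies. A Pauli rotation on an interval of at most $k$ qubits is one single-qubit rotation conjugated by $O(k)$ nearest-neighbor Clifford gates. The blocks run in parallel, which gives the stated size and depth. \qed

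\section{Conditioning of the compressed model}
\label{app:stable}

\subsection{A singular-value estimate}

We use Theorem~2.1 of Ref.~\cite{BBvH} in the following form. Let $X=X_0+\sum_ig_iX_i$, where the $X_i$ are Hermitian $D\times D$ matrices, $D\ge2$, and the $g_i$ are independent standard real Gaussians. Let $X_\mathrm{free}=X_0\otimes1+\sum_iX_i\otimes s_i$ for a free semicircular family $s_i$. With sums over $i\ge1$, put
\[
\varsigma^2=\Big\|\sum_iX_i^2\Big\|,\qquad w^2=\sup_{\|B\|_2\le1}\sum_i|\tr(X_iB)|^2.
\]
For every $\xi\ge0$, with probability at least $1-e^{-\xi^2}$, each eigenvalue of $X$ lies within
\begin{equation}
C_0\big(\sqrt{w\varsigma}\,\log^{3/4}D+w\xi\big)
\label{eq:bbvh}
\end{equation}
of the spectrum of $X_\mathrm{free}$. Here $C_0$ is an absolute constant.

\begin{lemma}
\label{lem:gauss}
There is an absolute $c_0>0$ with the following property. Let $Y$ be a complex $p\times q$ matrix with centered, jointly Gaussian entries. Suppose that
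\[
\EE Y^\dag Y\succeq1,\qquad\|\EE YY^\dag\|\le\tfrac14,\qquad\EE|\tr(BY)|^2\le v^2\|B\|_2^2\ \text{ for all }B,
\]
where $0<v\le c_0\log^{-3/2}(p+q)$. With probability at least $1-e^{-1/v}$, we have $\|Yc\|_2\ge\|c\|_2/5$ for all $c$.
\end{lemma}

\begin{proof}
Replacing $Y$ by $Y(\EE Y^\dag Y)^{-1/2}$ preserves the hypotheses and does not increase the least singular value. We may thus assume $\EE Y^\dag Y=1$. Write $Y=\sum_ig_iY_i$. Represent $s_i=\ell_i+\ell_i^\dag$ by the creation operators on the full Fock space, which satisfy $\ell_i^\dag\ell_j=\delta_{ij}$. Then $\sum_iY_i\otimes\ell_i$ is an isometry, and $\sum_iY_i\otimes\ell_i^\dag$ has norm at most $1/2$. Their sum $Y_\mathrm{free}$ satisfies $Y_\mathrm{free}^\dag Y_\mathrm{free}\succeq1/4$. Set
\[
X=\begin{pmatrix}0&Y^\dag\\Y&-1\end{pmatrix}.
\]
For real $z$ with $|z|\le0.205$, the Schur complement $Y_\mathrm{free}^\dag Y_\mathrm{free}/(1+z)-z$ of $X_\mathrm{free}-z$ is strictly positive. So $X_\mathrm{free}$ has no spectrum in this interval. For $X$ we have $\varsigma=1$ and $w\le\sqrt2\,v$. With $\xi=v^{-1/2}$ and $c_0$ small, the distance \eqref{eq:bbvh} is at most $0.005$. Then $X$ has no eigenvalue in $(-1/5,1/5)$, and $\|Yc\|_2=\|X(c,0)\|_2\ge\|c\|_2/5$.
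\end{proof}

\subsection{Proof of Theorem~\ref{thm:stable}}

Take $s$ and $t$ from Lemma~\ref{lem:few}, and $n=\lceil G\log_43\rceil+9$. Put $a=2^s$ and define $b$ by $2^n=2ab$. That lemma and \eqref{eq:total} give
\[
2^G\le a^2\le256\cdot2^G,\qquad b^2\ge256\,t,\qquad b=\Theta\big((3/2)^{G/2}\big).
\]
In particular, $1/b$ and $b/a$ are exponentially small in $G$. Let $L,R\in\CC^{a\times b}$ have independent standard complex Gaussian entries. Normalizing the $a\times2b$ matrix $(L\ \,R)$ gives the amplitude matrix $\Psi$ of a Haar-random state.

Call an event \emph{overwhelming} if its complement has probability $\exp(-e^{\Omega(G)})$. By standard Gaussian tail bounds, the inequalities $\|R\|^2\le2a$ and $\|L\|_2^2+\|R\|_2^2\le4ab$ are overwhelming. Fix $\sigma$, list the strings $Q_{\sigma,u}$ as $Q_1,\ldots,Q_q$ with $q\le t$, and put $S_c=\sum_ic_iQ_i$. Note that $\|S_c\|_2^2=a\|c\|_2^2$. We apply Lemma~\ref{lem:gauss} twice; in both cases the logarithm of the dimension is $O(G)$.

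First, let $Y_1$ be the linear map $c\mapsto S_cR/\sqrt{ab}$. Then $\EE Y_1^\dag Y_1=1$ and $\EE Y_1Y_1^\dag=q/(ab)$. We may take $v^2=t/(ab)\le b/a$, because $\|\sum_iQ_iB_i\|_2^2\le t\sum_i\|B_i\|_2^2$ for any matrices $B_i$. It is therefore overwhelming that
\begin{equation}
\|S_cR\|_2^2\ge ab\,\|c\|_2^2/25\qquad\text{for all }c.
\label{eq:step1}
\end{equation}

We also need the norm of the block row $\mathcal R=(Q_1R\ \cdots\ Q_qR)$. For a standard complex Gaussian column $r$, Wick's formula gives
\[
\EE\tr\big[Q_i(rr^\dag-1)Q_i\,Q_j(rr^\dag-1)Q_j\big]=|\tr Q_iQ_j|^2=a^2\delta_{ij}.
\]
Summing over the independent columns of $R$ yields $\EE\|\mathcal R\mathcal R^\dag-qb\|_2^2=qba^2$. Thus $\EE\|\mathcal R\|^2\le b^3+ab^{3/2}$. The function $R\mapsto\|\mathcal R\|$ has Lipschitz constant at most $\sqrt t\le b$ in the Hilbert--Schmidt norm. By Gaussian concentration, it exceeds its mean by $b^{3/2}$ with probability $e^{-\Omega(b)}$. So $\|\mathcal R\|^2\le4(b^3+ab^{3/2})$ is overwhelming.

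Second, condition on an $R$ that obeys these bounds, and let $Y_2$ be the map $c\mapsto5L^\dag S_cR/(b\sqrt a)$. Equation~\eqref{eq:step1} gives $\EE Y_2^\dag Y_2\succeq1$. For $b\times b$ matrices $B$ and $B_i$, we have
\[
\sum_i\EE|\tr(L^\dag Q_iRB)|^2\le t\|R\|^2\|B\|_2^2,\qquad
\EE\Big|\sum_i\tr(L^\dag Q_iRB_i)\Big|^2\le\|\mathcal R\|^2\sum_i\|B_i\|_2^2.
\]
The first estimate gives $\|\EE Y_2Y_2^\dag\|\le50t/b^2<1/4$. The second allows $v^2=100(b/a+b^{-1/2})$. It is therefore overwhelming that $\|L^\dag S_cR\|_2^2\ge ab^2\|c\|_2^2/625$ for all $c$.

Up to normalization, $L^\dag S_cR$ is a block of $\Psi^\dag S_c\Psi$. Hence
\[
\|\Psi^\dag S_c\Psi\|_2^2\ge\frac{ab^2}{625\,(4ab)^2}\|c\|_2^2=\frac{\|c\|_2^2}{10^4a}.
\]
By a union bound, this holds for all $2^G$ syndromes with probability tending to one. It bounds from below the Gram matrix of the linear system \eqref{eq:coef}. The minimal Hermitian solution then has $\|B_\sigma\|_2^2\le10^4a\sum_uc_{\sigma,u}^2$. The strings $Q_\sigma$ are orthogonal, so
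\[
\|O\|_2^2=a\sum_\sigma\|B_\sigma\|_2^2\le10^4a^2\|c\|_2^2\le1600^2\cdot2^G\|c\|_2^2.
\]
This proves the theorem. \qed

\section{Commuting encodings}
\label{app:comm}

\subsection{Upper bound in Theorem~\ref{thm:comm}}

A Clifford change of basis turns commuting generators into $Z$ strings, labeled by vectors $e_1,\ldots,e_G\in\FF^n$. Signs can be absorbed into the weights $\beta_j$. The eigenvalues of $H$ are then $\frac12\sum_j\beta_j(-1)^{e_j\cdot y}$ for $y\in\FF^n$. The gap between the levels $y$ and $y+v$ is $\sum_j\beta_j\delta_j$, where
\[
\delta_j=\begin{cases}(-1)^{e_j\cdot y},&e_j\cdot v=1,\\0,&e_j\cdot v=0.\end{cases}
\]
Let $\Delta$ be the set of all these vectors $\delta$, and let $r(v)$ be the rank of $\{e_j:e_j\cdot v=1\}$. For fixed $v$, there are $2^{r(v)}$ vectors $\delta$. The number of frequencies is thus at most
\begin{equation}
|\Delta|\le\sum_v2^{r(v)}.
\label{eq:delta}
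\end{equation}
Equality holds if the $e_j$ span $\FF^n$, since the support of $\delta$ then determines $v$.

Fix $1\le z\le2$. Call $I\subseteq\{1,\ldots,G\}$ independent if the vectors $e_j$, $j\in I$, are linearly independent. Expanding $z^{r(v)}$ over the subsets of one maximal independent subset of $\{j:e_j\cdot v=1\}$ gives
\[
z^{r(v)}\le\sum_{I\text{ independent}}(z-1)^{|I|}\,\mathbf 1\{e_j\cdot v=1\text{ for all }j\in I\}.
\]
Each indicator equals one for exactly $2^{n-|I|}$ vectors $v$. Therefore $\sum_vz^{r(v)}\le2^n[(1+z)/2]^G$. Since $r(v)\le n$, we also have $2^{r(v)}\le(2/z)^nz^{r(v)}$. Inserting both estimates in \eqref{eq:delta} and minimizing over $z$ gives $|\Delta|\le\Phi(n,G)$.

\subsection{Lower bound in Theorem~\ref{thm:comm}}

We first find generators with
\begin{equation}
|\Delta|\ge\frac{\Phi(n,G)}{8(2n+1)}.
\label{eq:many}
\end{equation}
Gates beyond the first $2n$ do not change $\Phi$ and can be discarded, so assume $G\le2n$. Choose the $e_j$ independently and uniformly, and fix $v\ne0$ and a set $I$ of size $w$, where $1\le w\le n$. The event $\{j:e_j\cdot v=1\}=I$ has probability $2^{-G}$.

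Condition on this event and pick $j_0\in I$. Consider the $w-1$ vectors $e_j+e_{j_0}$ with $j\in I\setminus\{j_0\}$, together with $n-w$ fixed choices of $e_j$ with $j\notin I$. These are $n-1$ independent uniform vectors in $v^\perp$. They form a basis of it with probability at least $\prod_{i\ge1}(1-2^{-i})>1/4$. In that case $r(v)=w$ and the $e_j$ span $\FF^n$. By the equality case of \eqref{eq:delta},
\[
\EE|\Delta|\ge\tfrac14(2^n-1)\,2^{-G}\binom Gw2^w.
\]
If $G\ge3n/2$, take $w=n$ and use $\binom Gn\ge2^{Gh(n/G)}/(G+1)$. Otherwise take $w=\lfloor(2G+2)/3\rfloor\le n$. This value maximizes $\binom Gw2^w$, which is therefore at least $3^G/(G+1)$. Both cases give \eqref{eq:many}.

Next we choose weights that leave no gaps, using a random covering argument in the manner of Erd\H os and R\'enyi~\cite{ER}. We may assume that $G\le2n$, and that $n$ is large, since small $n$ only affect the constant $C$. Reserve $q=\lceil C_1\log n\rceil$ qubits and as many gates, for a sufficiently large absolute constant $C_1$. Apply \eqref{eq:many} to the rest. The definition of $\Phi$ gives $\Phi(n-q,G-q)\ge4^{-q}\Phi(n,G)$, so $|\Delta|\ge n^{-O(1)}\Phi(n,G)$.

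Take a prime $p$ with $|\Delta|\le p\le2|\Delta|$, and uniform weights $\beta_j\in\{0,\ldots,p-1\}$. Two distinct vectors of $\Delta$ give the same frequency modulo $p$ with probability $1/p$. The expected number of ordered colliding pairs, equal pairs included, is at most $2|\Delta|$. By the Cauchy--Schwarz inequality, some choice of weights covers at least $|\Delta|/2\ge p/4$ residues.

Now add a reserved qubit with a $Z$ gate of uniform weight $\beta'\in\{0,\ldots,p-1\}$. The new set of residues contains the old set and its translate by $\beta'$. If a fraction $\eta$ was uncovered, the expected uncovered fraction is now at most $\eta^2$, and we fix a weight that achieves this. Since $p\le2\cdot4^n$, all residues are covered after $O(\log n)$ steps.

Each residue is now represented by a frequency of absolute value at most $Gp$. On $O(\log n)$ further reserved qubits, use the weights $p,3p,9p,\ldots$ to supply all multiples $jp$ with $|j|\le G+1$. Every integer in $[-p,p]$ is then a gap of $H$.

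Finally, take $\ket\psi=\ket+^{\otimes n}$. For each positive integer up to $p$, select one pair of levels with that gap. The corresponding matrix element of $O$ sets that Fourier coefficient, and a multiple of the identity sets the constant term. The encoding is $(2p+1)$-complete, and $2p+1\ge n^{-O(1)}\Phi(n,G)$. \qed

\end{document}
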